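# The bias of smooth surrogates for log-concave posteriors: when Moreau cannot be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Langevin methods sample a posterior $\pi\propto e^{-f-g}$, with $f,g$ convex and $\nabla f$ $L$-Lipschitz, by replacing $g$ with its Moreau–Yosida envelope of parameter $\lambda$. For $G$-Lipschitz $g$, Durmus, Moulines and Pereyra bounded the resulting total variation bias by $\lambda G^2$. We determine how much any other surrogate of the same smoothness can gain. For $\lambda L\le1$ and in dimension $d$, the worst-case bias of the best density whose potential has a $2/\lambda$-Lipschitz gradient is, up to universal constants,
$$\min\{1,\ \lambda G^2,\ \lambda^2G^3(G+\sqrt{Ld})\}.$$
The envelope is therefore minimax optimal among all smoothings, convex or not, once $\lambda G\sqrt{Ld}\ge1$. Below this threshold, an extrapolation using two proximal evaluations is optimal. For the $\ell_1$ prior with fixed weight and fixed $L$, we show that $\lambda\asymp d^{-1/3}$ gives a small constant bias for every such $f$, where the earlier bound requires $\lambda\asymp d^{-1}$. No surrogate improves this exponent. We also show that the envelope is optimal for the uniform law on every convex body, and suboptimal for the one-dimensional total-variation prior.

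## 1. Introduction

Posterior distributions in imaging and sparse regression are often log-concave and non-smooth. A standard way to simulate them is to pass to a smooth surrogate and run a gradient-based sampler. The Moreau–Yosida unadjusted Langevin algorithm (MYULA) of Durmus, Moulines and Pereyra [9] does this by replacing the non-smooth term $g$ with its envelope $g^\lambda$. The stiffness of the surrogate is of order $1/\lambda$, so one wants $\lambda$ to be as large as the bias permits.

For $G$-Lipschitz $g$, the bias is at most $\lambda G^2$ in total variation [9, Proposition 1(d)]. The same paper observes two other behaviours in dimension one: order $\lambda^2$ for the Laplace law, and order $\sqrt\lambda$ for the uniform law. Brosse et al. [5] extended the latter upper bound to convex bodies. Recently, Xin and Zhang [17, 18] proved a Wasserstein version of the bound $\lambda G^2$ for strongly convex $f$ and greatly improved the discretisation analysis. Their guarantees at accuracy $\varepsilon$ still take $\lambda\asymp\varepsilon/G^2$, which is $\varepsilon/d$ for the $\ell_1$ norm.

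Other surrogates have been proposed, including Gaussian smoothing [6] and the forward–backward envelope [10]. Each has been analysed on its own, and we know of no lower bound in total variation that applies to all smoothings. Optimal smoothing has been studied in the uniform norm [2, 16], but that question is different, because a large error may be confined to a set of small probability. For $g(x)=|x|$, the best uniform error has order $\lambda$ while the bias has order $\lambda^2$.

This paper compares the envelope with *every* density of the same smoothness. The competitor may depend on the target in any way, and need not be log-concave or computable. Our main result is the minimax bias for Lipschitz penalties, in all parameters subject to $\lambda L\le 1$ and without logarithmic factors. The hard example is a Gaussian likelihood combined with a randomly perturbed $\ell_1$ norm. We then find the sharp rates for the $\ell_1$ prior, for a total-variation prior and for convex constraints.

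Section 2 defines the models and the surrogates. Section 3 treats general Lipschitz penalties. Section 4 treats specific priors, discusses the choice of parameters, and identifies the ideas taken from earlier work. Section 5 concludes, and the proofs occupy Appendices A–D.

## 2. Log-concave models and smooth surrogates

### 2.1. Notations and conventions

We identify a probability measure with its density and write $\pi(F)=\int F\,d\pi$. As in [9], $\|q-\pi\|_{\rm TV}=\int|q-\pi|$. The Euclidean norm is $\|\cdot\|$, and $Z$ is a standard Gaussian vector. The letters $c,C$ denote positive constants that may change between lines and are universal unless stated otherwise. We write $a\asymp b$ if $ca\le b\le Ca$. We often use
$$|e^t-1|\ge\tfrac12\min(1,|t|),\qquad t\in\mathbb R.\tag{1}$$

### 2.2. Moreau–Yosida regularisation

We work under the assumption of [9].

**H1.** $\pi\propto e^{-U}$ is a probability density on $\mathbb R^d$, with $U=f+g$. The functions $f$ and $g$ are convex and bounded below, $\nabla f$ is $L$-Lipschitz for some $L\ge0$, and $g$ is proper and lower semicontinuous.

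For a function $h$, put $\mathcal Z_h=\int e^{-f-h}$ and $\pi_h=e^{-f-h}/\mathcal Z_h$. The envelope of $g$ is
$$g^\lambda(x)=\min_y\{g(y)+\|x-y\|^2/(2\lambda)\},$$
and the minimiser is $\operatorname{prox}^\lambda_g(x)$. The envelope is convex, and its gradient $(x-\operatorname{prox}_g^\lambda(x))/\lambda$ is $1/\lambda$-Lipschitz. Write $\pi^\lambda=\pi_{g^\lambda}$. If $g$ is $G$-Lipschitz, then so is $g^\lambda$, and [9, Proposition 1(d) and its proof] gives
$$0\le g-g^\lambda\le\lambda G^2/2,\qquad \|\pi^\lambda-\pi\|_{\rm TV}\le\lambda G^2.\tag{2}$$

We consider the range $\lambda L\le1$, which includes the value $\lambda=1/L$ recommended in [9]. In this range the potential of $\pi^\lambda$ has a $2/\lambda$-Lipschitz gradient.

### 2.3. Smooth surrogates

Let $\mathcal S_\lambda$ be the set of probability densities $q=e^{-V}$ such that $V:\mathbb R^d\to\mathbb R$ and $V(x)-\|x\|^2/\lambda$ is concave. It contains every density whose potential has a $2/\lambda$-Lipschitz gradient. We study
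$$\mathcal E_\lambda(\pi)=\inf_{q\in\mathcal S_\lambda}\|q-\pi\|_{\rm TV},$$
which is non-decreasing in $\lambda$. All our upper bounds are attained by potentials with a $2/\lambda$-Lipschitz gradient, so the rates below also hold for that smaller class.

For $q\in\mathcal S_\lambda$ and $x,u\in\mathbb R^d$, concavity and then the arithmetic–geometric mean inequality give
$$V(x+u)+V(x-u)-2V(x)\le2\|u\|^2/\lambda,\tag{3}$$
$$q(x+u)+q(x-u)\ge2e^{-\|u\|^2/\lambda}q(x).\tag{4}$$
Our lower bounds on $\mathcal E_\lambda$ use nothing else about $q$.

## 3. Optimal smoothing of Lipschitz penalties

### 3.1. The minimax bias

**Theorem 1.** *Let $d\ge1$, $G>0$, $L\ge0$ and $\lambda>0$, with $\lambda L\le1$. Then*
$$\sup_\pi\mathcal E_\lambda(\pi)\asymp\min\big\{1,\ \lambda G^2,\ \lambda^2G^3(G+\sqrt{Ld})\big\},$$
*where the supremum is over all $\pi$ satisfying H1 with $g$ $G$-Lipschitz. The lower bound holds with $f(x)=L\|x\|^2/2$ and a piecewise affine $g$ such that $e^{-g}$ is integrable.*

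*Proof.* The upper bound follows from (2) and Proposition 2 below. For the lower bound, see Appendix A. ∎

Thus, when $\lambda G^2\le1\le\lambda G\sqrt{Ld}$, no change of smoothing improves (2) by more than a constant factor. For $\lambda=1/L$, this is the whole range $1/d\le\lambda G^2\le1$.

The reason is that a kink of size $G$ forces a relative error of order $\lambda G^2$ in a layer of width $\lambda G$. For the Laplace law this layer has small probability, which explains the quadratic rate. In high dimension, we construct a convex function with so many kinks that their layers carry a constant fraction of the mass.

### 3.2. Second-order surrogates

In fixed dimension, the quadratic rate is available for every Lipschitz penalty after a change of smoothing.

**Proposition 2.** *Assume H1 with $g$ $G$-Lipschitz, and let $\lambda>0$. Let $h$ be either*
$$\text{(a)}\quad h=2g^{2\lambda}-g^{4\lambda},\qquad\text{or}\qquad\text{(b)}\quad h(x)=\mathbb E\,g(x+\lambda GZ).$$
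*Then $\nabla h$ is $1/\lambda$-Lipschitz and $\|\pi_h-\pi\|_{\rm TV}\le C\lambda^2G^3(G+\sqrt{Ld})$.*

*Proof.* See Appendix B. ∎

The gradient of (a) costs two proximal evaluations, but (a) need not be convex. The function (b) is convex, so Theorem 1 is unchanged if the surrogates must be log-concave. However, its gradient is a $d$-dimensional integral. The next result shows that no deterministic rule combines convexity, second-order bias and fewer than $d$ evaluations. A *query* at $(y,t)$ returns $g(y)$ and $\operatorname{prox}_g^t(y)$.

**Proposition 3.** *Let $d\ge2$, $0<\lambda\le1$ and $f(x)=\|x\|^2/2$. Suppose a rule assigns to each convex, lower bounded, $1$-Lipschitz $g$ a convex function $h_g$ with $1/\lambda$-Lipschitz gradient. Suppose also that $\nabla h_g(x)$ is computed by a deterministic algorithm that accesses $g$ through at most $d-1$ adaptive queries. Then, for some such $g$,*
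$$\|\pi_{h_g}-\pi_g\|_{\rm TV}\ge c_d\lambda,$$
*where $c_d>0$ depends only on $d$.*

*Proof.* See Appendix B. ∎

## 4. Sparsity priors, total variation and constraints

### 4.1. The $\ell_1$ prior and analysis priors

**H2.** $g(x)=\beta\sum_{j=1}^m|\langle b_j,x\rangle|$ with $\beta>0$, where $\|b_j\|\ge1$ and $\sum_k|\langle b_j,b_k\rangle|\le\kappa$ for every $j$.

This covers the $\ell_1$ norm ($\kappa=1$) and anisotropic total variation on a square grid ($\kappa=8$). It does not cover isotropic total variation. Let $H_s$ be the envelope of $\beta|\cdot|$ with parameter $s$, that is, the Huber function, and set
$$g_s(x)=\sum_{j=1}^mH_s(\langle b_j,x\rangle).$$
Since $\sum_jb_jb_j^\top\preceq\kappa I$, the convex function $g_{\kappa\lambda}$ has a $1/\lambda$-Lipschitz gradient. For the $\ell_1$ norm it equals $g^\lambda$.

**Theorem 4.** *Assume H1, H2 and $\lambda L\le1$. Put $N=m\lambda\beta(\beta+\sqrt L)$ and*
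$$\mathcal R=\min\{1,\ \lambda\beta^2N,\ \lambda\beta^2\sqrt N\}.$$

*(a) We have $\|\pi_{g_{\kappa\lambda}}-\pi\|_{\rm TV}\le C_\kappa\mathcal R$, where $C_\kappa$ depends only on $\kappa$.*

*(b) If $g=\beta\|\cdot\|_1$ (so $m=d$) and $f(x)=L\|x\|^2/2$, then $\mathcal E_\lambda(\pi)\ge c\,\mathcal R$.*

*Proof.* See Appendix C. ∎

Part (a) needs no strong convexity and no product structure. In particular, it applies to the Bayesian lasso with any design matrix, which enters only through $L$. Part (b) shows that the envelope is minimax optimal for this prior, even against surrogates that couple the coordinates.

### 4.2. A total-variation prior

For other penalties satisfying H2, the envelope can be worse than $g_{\kappa\lambda}$.

**Proposition 5.** *Let $d\ge2$, $f=0$ and $g(x)=\sum_{j=1}^d|x_j-x_{j-1}|$, with $x_0=0$. There is a universal $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$,*
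$$\mathcal E_\lambda(\pi)\asymp\|\pi_{g_{4\lambda}}-\pi\|_{\rm TV}\asymp\min\{1,\lambda^2d,\lambda^{3/2}\sqrt d\},$$
*whereas $\|\pi^\lambda-\pi\|_{\rm TV}\ge c\min\{1,\lambda\sqrt d\}$.*

*Proof.* See Appendix C. ∎

In this range of $\lambda$, a small constant bias requires stiffness at least of order $d^{1/2}$ with the envelope. Smoothing each difference separately achieves the optimal order $d^{1/3}$, with an explicit gradient.

### 4.3. Convex constraints

For uniform laws, the envelope is optimal for each individual target.

**Proposition 6.** *Let $f=0$ and let $g$ be the convex indicator of a convex body $K\subset\mathbb R^d$. Let $\sigma$ be the surface area of $K$ divided by its volume. Then, for all $\lambda>0$,*
$$\mathcal E_\lambda(\pi)\asymp\|\pi^\lambda-\pi\|_{\rm TV}\asymp\min\{1,\sigma\sqrt\lambda\}.$$

*Proof.* See Appendix D. ∎

### 4.4. Consequences for the choice of $\lambda$ and $\gamma$

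Consider the $\ell_1$ prior with $\beta$ and $L$ fixed, and a sufficiently small accuracy $\varepsilon\ge1/d$. By Theorem 4, the largest $\lambda$ that gives bias at most $\varepsilon$ for every $f$ has order $(\varepsilon^2/d)^{1/3}$. The bound (2) only allows $\varepsilon/d$.

An unadjusted Langevin iterate with step size $\gamma$ has the form $Y+\sqrt{2\gamma}Z$, with $Z$ independent of $Y$. Its density, multiplied by $e^{\|x\|^2/(4\gamma)}$, is a Laplace transform and hence log-convex. Its law therefore lies in $\mathcal S_{4\gamma}$, and our lower bounds on $\mathcal E_{4\gamma}$ apply whatever the drift and the number of iterations. For the Laplace law a stronger restriction holds.

**Proposition 7.** *Let $\pi\propto e^{-\|x\|_1}$ on $\mathbb R^d$, and let $q$ be the law of $Y+\sqrt{2\gamma}Z$, with $Y$ any random vector independent of $Z$. There is a universal $\gamma_0\in(0,1)$ such that, for $0<\gamma\le\gamma_0$ and $\ell=\sqrt{\gamma/\log(1/\gamma)}$,*
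$$\|q-\pi\|_{\rm TV}\ge c\min\{1,\ell^2d,\ell^{3/2}\sqrt d\}.$$

*Proof.* See Appendix C. ∎

For this target, if $\lambda\asymp(\varepsilon^2/d)^{1/3}$ as above, then accuracy $\varepsilon$ requires $\gamma\le C\lambda^2\log(1/\lambda)$. The larger value of $\lambda$ thus cannot be combined with the rule $\gamma\asymp\lambda$ of [9].

### 4.5. Connections to earlier work

The example in Theorem 1 is inspired by Nazarov's random polytopes of large Gaussian perimeter [12]. The Gumbel-max identity, familiar from perturb-and-MAP sampling [15], makes its analysis explicit.

In Proposition 2, (a) is Richardson extrapolation, and the smoothness of (b) is known [8]. The bias analysis of Gaussian smoothing in [6] goes through its uniform error, which is of first order. Lemma 8 below appears, in a slightly sharper form, in the work of Xin and Zhang [18], and slab estimates related to (9) are used in [17]. Proposition 3 uses the resisting oracle method [13]. The function $g_s$ is Nesterov's smoothing [14].

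The upper bound in Proposition 6 is a variant of the Steiner formula argument of [5]; our contribution there is the lower bound. The step size exponent $d^{-2/3}$ implied by Proposition 7 also occurs in the optimal scaling of Metropolis-adjusted algorithms on Laplace products [7].

## 5. Conclusion

We have determined the best bias achievable at a given smoothness for Lipschitz penalties, for the $\ell_1$ prior and for uniform laws on convex bodies. The Moreau–Yosida envelope is optimal up to constants in the last two cases, and in the first when $\lambda G\sqrt{Ld}\ge1$. These results limit the smoothing approach, and are not oracle lower bounds for sampling. Methods with a rejection step, such as [11], need not have their output laws in $\mathcal S_\lambda$. We have not determined the sharp rate for isotropic total variation.

## References

1. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
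2. A. Beck and M. Teboulle. Smoothing and first order methods: a unified framework. *SIAM J. Optim.* 22, 2012.
3. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
5. N. Brosse, A. Durmus, É. Moulines and M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *COLT*, 2017.
6. N. Chatterji, J. Diakonikolas, M. Jordan and P. Bartlett. Langevin Monte Carlo without smoothness. arXiv:1905.13285.
7. F. Crucinio, A. Durmus, P. Jiménez and G. Roberts. Optimal scaling results for Moreau–Yosida Metropolis-adjusted Langevin algorithms. *Bernoulli*, 2025.
8. J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22, 2012.
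9. A. Durmus, É. Moulines and M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. arXiv:1612.07471.
10. A. Eftekhari, L. Vargas and K. Zygalakis. The forward–backward envelope for sampling with the overdamped Langevin algorithm. *Stat. Comput.* 33, 2023.
11. J. Fan, B. Yuan and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.
12. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
13. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
14. Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.
15. G. Papandreou and A. Yuille. Perturb-and-MAP random fields. *ICCV*, 2011.
16. T. Samakhoana and B. Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681.
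17. Y. Xin and Z. Zhang. Active-trace complexity bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2608.13467.
18. Y. Xin and Z. Zhang. Near-linear accuracy bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2609.40193.

## Appendix A. Proof of the lower bound in Theorem 1

Rescaling space replaces $(G,L,\lambda)$ by $(1,L/G^2,\lambda G^2)$, so assume $G=1$. By monotonicity of $\mathcal E_\lambda$, we may also assume $\lambda\le1$. Set
$$\theta=\min\{1/\lambda,\ \max(1,\sqrt{Ld})\}\ge1.$$
It suffices to find $\pi$ with $\mathcal E_\lambda(\pi)\ge c\theta\lambda^2$.

Let $P=\{\pm d^{-1/2}\}^d$, and let $(E_p)_{p\in P}$ be independent standard exponential variables. Define
$$f(x)=\tfrac L2\|x\|^2,\qquad \ell_p(x)=\langle p,x\rangle-\theta^{-1}\log E_p,\qquad g=\max_{p\in P}\ell_p.$$
Every realisation of $g$ is convex and $1$-Lipschitz, and differs from $\|x\|_1/\sqrt d$ by a bounded function. Hence H1 holds and $e^{-g}$ is integrable.

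Call $(p,p')\in P^2$ *admissible at $x$* if
$$\|p-p'\|^2\ge1/8,\qquad \lambda L\,|\langle x,p-p'\rangle|\le12.$$
Let $A$ be the set of $x$ for which some admissible pair satisfies
$$0<\ell_p(x)-\ell_{p'}(x)\le\lambda/128,\qquad \ell_r(x)<\ell_{p'}(x)-\lambda\quad\text{for all }r\notin\{p,p'\}.\tag{5}$$
This pair is unique, since it indexes the two largest values of $\ell_r(x)$.

**Step 1: every realisation satisfies $\mathcal E_\lambda(\pi)\ge c\lambda\,\pi(A)$.** For $x\in A$ put $u=u(x)=\lambda(p'-p)/4$, so that $\|u\|\le\lambda/2$. Use the convexity of $f$ and the bounds $g(x+u)\ge\ell_{p'}(x+u)$ and $g(x-u)\ge\ell_p(x-u)$. They give
$$U(x+u)+U(x-u)-2U(x)\ge\tfrac\lambda4\|p-p'\|^2-\tfrac\lambda{128}.$$
Let $q\in\mathcal S_\lambda$ and $k=\log(q/\pi)$. Subtracting (3), we obtain
$$k(x+u)+k(x-u)-2k(x)\ge\tfrac\lambda8\|p-p'\|^2-\tfrac\lambda{128}\ge\tfrac\lambda{128}.$$
So $|k|\ge\lambda/512$ at one of the three points. Moreover,
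$$U(x\pm u)-U(x)\le\|u\|+L|\langle x,u\rangle|+\tfrac L2\|u\|^2\le\tfrac12+3+\tfrac18<4.$$
By (1), it follows that
$$\sum_{y\in\{x,\,x+u,\,x-u\}}|q(y)-\pi(y)|\ge c\lambda\,\pi(x).\tag{6}$$

Each $\ell_r$ changes by at most $\lambda/2$ between $x$ and $x\pm u$. By (5), the unordered pair $\{p,p'\}$ therefore still indexes the two largest values at $x\pm u$. Hence each of the piecewise translations $x\mapsto x\pm u(x)$ is at most two-to-one on $A$. Integrating (6) over $A$ gives $5\|q-\pi\|_{\rm TV}\ge c\lambda\pi(A)$.

**Step 2: the expected weight of a point.** Fix $x$. The variables $T_p=e^{-\theta\ell_p(x)}$ are independent and exponential, with rates $w_p=e^{\theta\langle p,x\rangle}$. Put
$$W(x)=\sum_pw_p=\prod_{i=1}^d2\cosh z_i,\qquad z_i=\theta x_i/\sqrt d.$$
Since $e^{-g(x)}=(\min_pT_p)^{1/\theta}$ and $\theta\ge1$,
$$\mathbb E\,e^{-g(x)}=\Gamma(1+1/\theta)\,W^{-1/\theta}\le W^{-1/\theta}.\tag{7}$$

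Condition (5) reads $T_p<T_{p'}\le e^{\theta\lambda/128}T_p$, together with $T_r>e^{\theta\lambda}T_{p'}$ for the other $r$. Given $T_p=t$, the permitted interval for $T_{p'}$ has length at least $\theta\lambda t/128$. On this interval $e^{\theta\lambda}T_{p'}\le3t$, because $\theta\lambda\le1$. Consequently,
$$\mathbb E\big[\mathbf 1_A(x)e^{-g(x)}\big]\ge\frac{\theta\lambda}{128}\sum_{(p,p')\text{ admissible}}w_pw_{p'}\int_0^\infty t^{1+1/\theta}e^{-3Wt}\,dt\ \ge\ c\theta\lambda\,W^{-1/\theta}\alpha(x).\tag{8}$$
Here $\alpha(x)$ is the probability that two independent draws $p,p'$ from the law $(w_p/W)_{p\in P}$ form an admissible pair at $x$.

**Step 3: admissible pairs are frequent.** Draw $x$ from the product density $\nu\propto e^{-f}W^{-1/\theta}$, and then draw $p,p'$ as above. In this step, $\mathbb E$ refers to these draws. Integration by parts in $x_i$ gives
$$L\,\mathbb E x_i^2+\theta^{-1}\mathbb E[z_i\tanh z_i]=1.$$
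If $\theta=1$, this shows that $\mathbb E[z_i\tanh z_i]\le1$. Otherwise $\theta^2\le Ld$, and $\mathbb E[z_i\tanh z_i]\le\mathbb Ez_i^2\le L\,\mathbb Ex_i^2\le1$. Since $\log\cosh z\le z\tanh z$, Jensen's inequality gives $\mathbb E\cosh^{-2}z_i\ge e^{-2}$ in both cases.

Given $x$, the coordinates of $p-p'$ are independent and centred, with variances $(2/d)\cosh^{-2}z_i$. Hence
$$\mathbb E\|p-p'\|^2\ge2e^{-2}>\tfrac14,\qquad \mathbb E\big(\lambda L\langle x,p-p'\rangle\big)^2\le2\lambda^2L\le2.$$
As $\|p-p'\|^2\le4$, the first admissibility condition holds with probability at least $1/32$. The second fails with probability at most $1/72$. Thus $\nu(\alpha)\ge1/64$.

**Step 4: choice of a realisation.** Multiply (7) and (8) by $e^{-f(x)}$ and integrate in $x$. Step 3 gives
$$\mathbb E\int_Ae^{-U}\ge c\theta\lambda\int e^{-f}W^{-1/\theta}\ge c\theta\lambda\;\mathbb E\int e^{-U},$$
where the expectations are over $(E_p)$ and are finite. Some realisation therefore has $\pi(A)\ge c\theta\lambda$. Step 1 completes the proof. ∎

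## Appendix B. Proofs of Propositions 2 and 3

We begin with a bound on the mean curvature; see [18].

**Lemma 8.** *Let $f$ be as in H1. Let $h$ be convex and $G$-Lipschitz, with Lipschitz gradient and $\mathcal Z_h<\infty$. Then $\pi_h(\Delta h)\le G(G+\sqrt{Ld})$.*

*Proof.* Put $J=\pi_h(\|\nabla f+\nabla h\|^2)$. A log-concave density has exponentially decaying tails, so we may integrate by parts. This gives $\pi_h(\Delta h)=\pi_h(\langle\nabla h,\nabla f+\nabla h\rangle)\le G\sqrt J$ and $J=\pi_h(\Delta f+\Delta h)\le Ld+G\sqrt J$. The latter implies $\sqrt J\le G+\sqrt{Ld}$. ∎

*Proof of Proposition 2.* If $h_1\le h_2$, then $\pi_{h_1}\ge(\mathcal Z_{h_2}/\mathcal Z_{h_1})\pi_{h_2}$. Therefore
$$\|\pi_{h_1}-\pi_{h_2}\|_{\rm TV}\le2(1-\mathcal Z_{h_2}/\mathcal Z_{h_1})\le2\log(\mathcal Z_{h_1}/\mathcal Z_{h_2})\le2\pi_{h_1}(h_2-h_1),$$
where the last step is Jensen's inequality.

(a) Almost everywhere, $-I/(4\lambda)\preceq\nabla^2h\preceq I/\lambda$, which gives the smoothness. The bias bound is trivial if $\lambda G^2>1$, so assume $\lambda G^2\le1$. Mollification approximates $g$, and hence its envelopes, uniformly. We may thus assume that $g$ is smooth.

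Differentiating the Hamilton–Jacobi equation $\partial_tg^t=-\|\nabla g^t\|^2/2$ gives
$$0\le\partial_t^2g^t=\langle\nabla g^t,\nabla^2g^t\,\nabla g^t\rangle\le G^2\Delta g^t.$$
Since $g-h=g-2g^{2\lambda}+g^{4\lambda}$ is a second difference in $t$,
$$0\le g-h\le G^2\int_0^{2\lambda}\!\!\int_0^{2\lambda}\Delta g^{a+b}\,da\,db.$$
By (2), both $g-h$ and $g-g^t$ take values in $[0,2]$ for $t\le4\lambda$, so $\pi_h\le e^4\pi^t$. Lemma 8 now gives $\pi_h(g-h)\le4e^4\lambda^2G^3(G+\sqrt{Ld})$, as required.

(b) Let $h_t(x)=\mathbb Eg(x+\sqrt tZ)$. This function is convex and $G$-Lipschitz, and $h_t\ge g$. For a unit vector $v$,
$$\langle v,\nabla^2h_t(x)v\rangle=t^{-1/2}\,\mathbb E\big[\langle\nabla g(x+\sqrt tZ),v\rangle\langle Z,v\rangle\big]\le G/\sqrt t.$$
The heat equation and Lemma 8 give
$$-\partial_t\log\mathcal Z_{h_t}=\tfrac12\pi_{h_t}(\Delta h_t)\le\tfrac12G(G+\sqrt{Ld}).$$
Integrating from $0$ to $t=\lambda^2G^2$ proves the claim. ∎

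*Proof of Proposition 3.* Constants in this proof depend on $d$. Run the algorithm at $x=0$ for the zero function. There is a unit vector $v$ orthogonal to all its query points, and we choose its sign so that $\langle v,\nabla h_0(0)\rangle\le0$.

Let $g(x)=\max(0,\langle v,x\rangle)$. Every query point minimises $g$ and has value zero, so the answers are the same as for the zero function. Thus $h=h_g$ satisfies $\langle v,\nabla h(0)\rangle\le0$.

Add a constant to $h$ so that $\pi_h=e^{-k}\pi_g$ with $k=h-g$. Let $\varepsilon=\|\pi_h-\pi_g\|_{\rm TV}$. Since $\lambda\le1$, we may assume that $\varepsilon$ is smaller than any fixed constant. By (1), $\int_{B(0,4)}\min(1,|k|)\le C\varepsilon$.

For $z\in\{-2v,2v,3v\}$, the function $k$ is convex on $B(z,1)$. For $y\in B(z,1/2)$, integrating $k(y)\le\max\{k(y+u),k(y-u)\}$ over $\|u\|\le1/2$, after truncation, gives $k(y)\le C\varepsilon$. Convexity then gives $k\le(k(z)+C\varepsilon)/2$ on $B(z,1/4)$, and the integral bound forces $k(z)\ge-C\varepsilon$. Hence $|k(z)|\le C\varepsilon$ at all three points.

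The function $\phi(t)=h(tv)$ is convex with $\phi'(0)\le0$, so $\phi(0)\le\phi(-2)\le C\varepsilon$. Smoothness gives $\phi(\lambda)\le\lambda/2+C\varepsilon$. On the other hand, convexity gives
$$\phi(\lambda)\ge\phi(2)-(2-\lambda)\big(\phi(3)-\phi(2)\big)\ge\lambda-C\varepsilon.$$
Therefore $\varepsilon\ge c\lambda$. ∎

## Appendix C. Proofs of Theorem 4 and Propositions 5 and 7

By rescaling, take $\beta=1$. For $\lambda>1$, Theorem 4(a) is trivial and 4(b) follows from the case $\lambda=1$. So assume $\lambda\le1$, and put $\rho=1+\sqrt L$, so that $N=m\lambda\rho$.

### C.1. The upper bound

We use two classical facts. Let $\mu\propto e^{-V}$ have Hessian $M=\nabla^2V$ bounded above and below by positive multiples of $I$. The Brascamp–Lieb inequality [4] states that, for locally Lipschitz $K\in L^2(\mu)$,
$$\operatorname{Var}_\mu K\le\mu(\langle\nabla K,M^{-1}\nabla K\rangle).$$
The integrated Bochner formula [1] states that, for a bounded gradient field $W$ with bounded Lipschitz Jacobian $\Phi$,
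$$\mu\big((\operatorname{tr}\Phi-\langle W,\nabla V\rangle)^2\big)=\mu\big(\operatorname{tr}\Phi^2+\langle W,MW\rangle\big).$$
Both extend from smooth $V$ to $V$ with Lipschitz gradient by mollification, since the mollified Hessians obey the same bounds and converge almost everywhere.

*Proof of Theorem 4(a).* Constants here depend on $\kappa$. We may assume that $f$ is strongly convex, by adding $\eta\|x\|^2/2$ and letting $\eta\downarrow0$; only $\lambda L\le2$ is used below.

Let $0<s\le\kappa\lambda$, so that $s\rho^2\le C$. Write $V=f+g_s$, $\mu_s=\pi_{g_s}$, $z_j=\langle b_j,x\rangle$ and $n_j=b_j/\|b_j\|$. Put
$$\varphi(z)=(1-z^2/s^2)_+,\qquad F_s=\sum_j\varphi(z_j),\qquad I_j=\mathbf 1_{\{|z_j|\le s\}}.$$
Since $\partial_sH_s=(\varphi-1)/2$, we have $\partial_s\mu_s=-\frac12(F_s-\mu_s(F_s))\mu_s$. Therefore
$$\|\mu_{\kappa\lambda}-\pi\|_{\rm TV}\le\int_0^{\kappa\lambda}\min\Big\{\mu_s(F_s),\sqrt{\operatorname{Var}_{\mu_s}F_s}\Big\}\,ds.$$
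It suffices to bound the mean and the variance of $F_s$ by $Cms\rho$.

*The mean.* Let $v$ be the restriction of $V$ to a line with direction $n_j$. Along this line $g_s$ is $\kappa$-Lipschitz, so
$$v(t+a)\le v(t)+v'(t)a+2\kappa|a|+La^2/2.$$
Integrating over $|a|\le1/\rho$ gives
$$\int e^{-v}\ge ce^{-v(t)}\int_{-1/\rho}^{1/\rho}\cosh(v'(t)a)\,da\ge ce^{-v(t)}\,\frac{\rho^2+v'(t)^2}{\rho^3}.$$
The slab $\{|z_j|\le s\}$ meets the line in an interval of length at most $2s$. Integrating the conditional density over that interval, and then averaging over lines, yields
$$\mu_s(I_j)\le Cs\rho,\qquad\mu_s\big(I_j\langle n_j,\nabla V\rangle^2\big)\le Cs\rho^3.\tag{9}$$
In particular, $\mu_s(F_s)\le Cms\rho$.

*The variance.* We write $F_s$ as a divergence. Let $w(z)=\int_0^z\varphi$, so that $|w|\le s$, and define
$$W=\sum_jw(z_j)\frac{b_j}{\|b_j\|^2},\qquad\Phi=\sum_j\varphi(z_j)\,n_jn_j^\top.$$
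Then $W$ is a gradient field with Jacobian $\Phi$, and $\operatorname{tr}\Phi=F_s$. The Hessian of $V$ is $M=\nabla^2f+s^{-1}\sum_jI_jb_jb_j^\top$. By H2,
$$0\preceq\Phi\preceq\kappa I,\qquad\Phi\preceq sM,\qquad\|W\|^2\le\kappa ms^2,\qquad|\langle b_j,W\rangle|\le\kappa s.$$
It follows that $\operatorname{tr}\Phi^2\le\kappa F_s$ and $\langle W,MW\rangle\le L\kappa ms^2+\kappa^2s\sum_jI_j$. By (9), both quantities have mean at most $Cms\rho$. With $K=\langle W,\nabla V\rangle$, the Bochner formula gives
$$\mu_s\big((F_s-K)^2\big)\le Cms\rho.$$

Next, $\nabla K=\Phi\nabla V+MW$, and $\Phi\preceq sM$ implies $\Phi M^{-1}\Phi\preceq s\Phi$. The Brascamp–Lieb inequality and (9) give
$$\operatorname{Var}_{\mu_s}K\le2s\,\mu_s(\langle\nabla V,\Phi\nabla V\rangle)+2\mu_s(\langle W,MW\rangle)\le C(ms^2\rho^3+ms\rho)\le Cms\rho.$$
The last two displays show that $\operatorname{Var}_{\mu_s}F_s\le Cms\rho$. ∎

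### C.2. The lower bounds

A stopped sum lets us handle surrogates with dependent coordinates.

**Lemma 9.** *Let $\pi,q$ be laws on $\mathbb R^d$. For $1\le j\le d$, let $\psi_j$ be a function of $x_1,\dots,x_j$ with $|\psi_j|\le2$. Suppose that, under $\pi$, the $\psi_j$ are i.i.d. with mean at least $a>0$ and variance at most $b>0$. Suppose also that $\mathbb E_q[\psi_j\mid x_1,\dots,x_{j-1}]\le0$. Then*
$$\|q-\pi\|_{\rm TV}\ge c\min\{1,\ da,\ a\sqrt{d/b}\}.$$

*Proof.* We may take $a$ to be the mean. Let $S_k=\sum_{j\le k}\psi_j$ and $K=da+2\sqrt{db}$. Let $\tau$ be the first $k$ with $|S_k|>K$, or $d$ if there is none. Then $|S_\tau|\le K+2$, and optional stopping gives $q(S_\tau)\le0$.

Kolmogorov's maximal inequality gives $\pi(\tau=d)\ge3/4$. By Wald's identity, $\pi(S_\tau)=a\,\pi(\tau)\ge3da/4$. Hence $\|q-\pi\|_{\rm TV}\ge3da/(4K+8)$. ∎

*Proof of Theorem 4(b).* Here $\pi=p^{\otimes d}$ with $p(t)\propto e^{-|t|-Lt^2/2}$. Let $J=[-\lambda/16,\lambda/16]$ and
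$$\psi=2e^{-\lambda/16}\mathbf 1_J-\mathbf 1_{J+\lambda/4}-\mathbf 1_{J-\lambda/4}.$$
For $q\in\mathcal S_\lambda$, apply (4) with $u$ equal to $\lambda/4$ times the $j$th basis vector. Integrating over $x_j\in J$ and over all later coordinates gives $\mathbb E_q[\psi(x_j)\mid x_1,\dots,x_{j-1}]\le0$.

For $t\in J$ we have $p(t\pm\lambda/4)\le e^{-\lambda/8}p(t)$. Thus
$$p(\psi)\ge2(e^{-\lambda/16}-e^{-\lambda/8})\,p(J)\ge c\lambda\,p(J),\qquad p(\psi^2)\le6\,p(J).$$
The normalising constant of $p$ is at most $C/\rho$, and $|t|+Lt^2/2\le1$ on $J$. So $d\,p(J)\ge cN$, and Lemma 9 with $\psi_j=\psi(x_j)$ gives the result. ∎

*Proof of Proposition 7.* Put $\omega=\sqrt2/\ell$ and
$$\psi(t)=\int_1^2\cos(\omega\xi t)\,d\xi-\gamma^2.$$
For every $y\in\mathbb R$, $\mathbb E\psi(y+\sqrt{2\gamma}Z_j)\le e^{-\gamma\omega^2}-\gamma^2=0$. Since $Z_j$ is independent of $Y$ and of the earlier coordinates, $\psi(x_j)$ has non-positive conditional mean under $q$.

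The Laplace density $p$ has characteristic function $(1+\xi^2)^{-1}$. For small $\gamma$, it follows that
$$p(\psi)\ge(1+4\omega^2)^{-1}-\gamma^2\ge c\ell^2.$$
The integral defining $\psi$ is at most $\min\{1,2/(\omega|t|)\}$ in absolute value, so $p(\psi^2)\le C\ell$. Now apply Lemma 9. ∎

*Proof of Proposition 5.* Under $\pi$, the increments $z_j=x_j-x_{j-1}$ are independent standard Laplace variables. H2 holds with $\kappa=4$, so Theorem 4(a) gives the upper bound. The proof of Theorem 4(b) gives the matching lower bound on $\mathcal E_\lambda(\pi)$: take $\psi_j=\psi(z_j)$ and integrate (4) over $x_j\in x_{j-1}+J$.

It remains to treat the envelope. Write $z=Bx$, $Q=BB^\top$ and $s_j=\operatorname{sign}z_j$. The matrix $Q$ is tridiagonal, with absolute row sums at most $4$. By duality,
$$g^\lambda(x)=\max_{w\in[-1,1]^d}\big\{\langle w,z\rangle-\tfrac\lambda2\langle w,Qw\rangle\big\}=g(x)-\tfrac\lambda2\langle s,Qs\rangle+R(z),$$
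where, substituting $w=s+e$,
$$R(z)=\max_{s+e\in[-1,1]^d}\big\{\langle e,z-\lambda Qs\rangle-\tfrac\lambda2\langle e,Qe\rangle\big\}.$$
The maximiser has $e_j=0$ whenever $|z_j|>4\lambda$, because the derivative $z_j-\lambda(Qw)_j$ then has the sign of $z_j$.

Let $z^{(j)}$ be $z$ with its $j$th coordinate resampled. Setting $e_j=0$ in the maximiser for $z$ produces a feasible vector for $z^{(j)}$. Using $e_jz_j\le0$, $\|e\|_\infty\le2$ and the form of $Q$, we get, with $e_0=e_{d+1}=0$,
$$R(z)-R(z^{(j)})\le C\lambda\,(|e_{j-1}|+|e_j|+|e_{j+1}|).$$
The right side is at most $C\lambda$, and is non-zero with probability at most $12\lambda$. The Efron–Stein inequality [3, Theorem 3.1] gives
$$\operatorname{Var}R\le\sum_j\mathbb E\big(R(z)-R(z^{(j)})\big)_+^2\le C\lambda^3d.$$

On the other hand, $\langle s,Qs\rangle=1+4S$, where the number $S$ of sign changes is binomial with parameters $(d-1,1/2)$. Thus, for some constant $a$,
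$$\log(\pi^\lambda/\pi)=2\lambda(S-a)-(R-\mathbb ER).$$
The atoms of $S$ have mass at most $\min\{1/2,(d-1)^{-1/2}\}$, so $|S-a|\ge\sqrt d/12$ with probability at least $1/2$. By Chebyshev's inequality, $|R-\mathbb ER|\ge\lambda\sqrt d/12$ with probability at most $C\lambda$, which is at most $1/4$ for $\lambda\le\lambda_0$. Hence $|\log(\pi^\lambda/\pi)|\ge\lambda\sqrt d/12$ with probability at least $1/4$, and (1) finishes the proof. ∎

## Appendix D. Proof of Proposition 6

By the Brunn–Minkowski inequality, $t\mapsto\operatorname{Vol}(K+B(0,t))$ is log-concave. It is therefore at most $\operatorname{Vol}(K)e^{\sigma t}$. Since $g^\lambda=\operatorname{dist}(\cdot,K)^2/(2\lambda)$, for $\sigma\sqrt\lambda\le1$ we have
$$\frac{\mathcal Z_{g^\lambda}}{\operatorname{Vol}(K)}\le\int_0^\infty e^{\sigma\sqrt\lambda\,r}\,re^{-r^2/2}\,dr\le1+C\sigma\sqrt\lambda.$$
The upper bound follows from $\|\pi^\lambda-\pi\|_{\rm TV}=2(1-\operatorname{Vol}(K)/\mathcal Z_{g^\lambda})$.

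For the lower bound we may assume that $K$ is a polytope, because $\mathcal E_\lambda$ is $1$-Lipschitz in total variation, and volume and surface area are continuous on convex bodies. For $x\in K$, let $\delta(x)$ be the distance to $\partial K$. Let $n(x)$ be the outer unit normal of the nearest facet, which is unique almost everywhere.

The function $v(t)=\pi(\delta\ge t)$ is log-concave by the Brunn–Minkowski inequality, with $v(0)=1$ and $v'(0+)=-\sigma$. Hence $v(2t)\le e^{-\sigma t}v(t)$. Covering $\{\delta<t\}$ by prisms over the facets gives $v(t)\ge1-\sigma t$. For $t=\frac12\min(\sqrt\lambda,1/\sigma)$, the set $A=\{t<\delta<2t\}$ therefore satisfies
$$\pi(A)\ge\tfrac12(1-e^{-\sigma t})\ge\sigma t/4.$$

For $x\in A$ with a unique nearest facet, put $x'=x+t\,n(x)$ and $x''=x+2t\,n(x)$. The point $x'$ lies in $K$ and has the same unique nearest facet. The point $x''$ lies outside $K$, and its projection onto $K$ is $x+\delta(x)n(x)$. Each of $x'$ and $x''$ thus determines $n(x)$, so both maps are injective piecewise translations.

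For $q\in\mathcal S_\lambda$, inequality (4) gives $q(x)+q(x'')\ge2e^{-1/4}q(x')\ge\frac32q(x')$. Since $\pi(x')=\pi(x)$ and $\pi(x'')=0$,
$$|q-\pi|(x)+\tfrac32|q-\pi|(x')+|q-\pi|(x'')\ge\tfrac12\pi(x).$$
Integrating over $A$ yields $\|q-\pi\|_{\rm TV}\ge\pi(A)/7\ge\min(1,\sigma\sqrt\lambda)/56$. ∎
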